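# Minimax Integrated Factor Coefficient Estimation for Noisy High-Frequency Observations with Diffusing Loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-frequency regression of Shin and Kim (2024) fits local coefficients on $p$ covariates and on $r$ latent factors from $n$ noisy observations. Under exact and bounded sparsity, and up to logarithms, both groups are estimated at the rate $n^{-1/8}+p^{-1/2}$. Integration over time improves the first group to $n^{-1/4}+p^{-1}$. We determine how far the second group can be improved when $r\ge2$ and the loadings are Itô processes, normalized so that they do not rotate within their own span. For bounded sparsity, no estimator of the integrated factor coefficient, or even of its length, converges faster than
$$n^{-1/4}+(np)^{-1/8}+p^{-1/2}.$$
The rate $n^{-1/4}$ therefore requires $p\gtrsim n$. The middle term is caused by small undetectable loops of the loading space, and it is present even with identity idiosyncratic and noise covariances. The last term is an identification error, which we exhibit with a non-sparse idiosyncratic precision matrix. An explicit estimator attains the bound without logarithmic loss when $r$ is known, the noise is Gaussian, and there are no jumps or leverage effects.

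**Keywords:** factor model, Lévy area, microstructure noise, minimax lower bound, PCA, rotation.

## 1 Introduction

Integration over time is the main source of precision in high-frequency regression. Under microstructure noise, local methods estimate a diffusing coefficient at the rate $n^{-1/8}$, while its integral can be estimated at the rate $n^{-1/4}$. For observed regressors, integrated coefficients have been studied by Mykland and Zhang (2009), Aït-Sahalia et al. (2020) and Chen et al. (2024). Kim et al. (2026) and Kolokolov and Yu (2026) treat sparse high-dimensional models.

Shin and Kim (2024) combine sparsity and noise with latent factors whose loadings $B(t)$ diffuse. Their local regression has two blocks: the covariate coefficient $\beta(t)$ and the factor coefficient $\gamma(t)=B(t)^\top\beta(t)$. Under exact and bounded sparsity, and up to logarithms, the proof of their Theorem 1 bounds both errors by $n^{-1/8}+p^{-1/2}$. Their Theorem 2 squares this rate for $\int_0^1\beta(t)dt$. The second block is not integrated, because principal component analysis (PCA) expresses it in a different basis in every window. Their conclusion names this rotation as an obstacle to using the factor component separately.

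The existing treatments of rotation that we know do not settle the matter. High-frequency PCA assumes constant loadings (Aït-Sahalia and Xiu, 2017) or estimates the eigenvectors of the spot covariance (Aït-Sahalia and Xiu, 2019; Chen et al., 2020). Motta et al. (2011) and Cheung (2024) study identification with smooth loadings. Geometrically, a basis carried around a loop of subspaces comes back rotated. Bisson et al. (2026) classify these rotations for low-rank correlation matrices. Sevetlidis and Pavlidis (2026) estimate such rotations for neural representations and bound the error by adding the errors of successive steps. For diffusing loadings, each step of length $h$ contributes an error of order $h$, so a bound of that kind does not even give consistency.

This paper finds the minimax rate for $\int_0^1\gamma(t)dt$ with $r\ge2$ factors, under the normalization (2.2) below. For bounded sparsity it is as follows.

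| Number of covariates | Minimax rate | Cause |
|---|---|---|
| $p\le n^{1/3}$ | $p^{-1/2}$ | confounding with idiosyncratic covariance |
| $n^{1/3}\le p\le n$ | $(np)^{-1/8}$ | undetectable loops of the loading space |
| $p\ge n$ | $n^{-1/4}$ | noise in the dependent process |

The upper bound is proved for continuous models with Gaussian noise, known $r$ and no leverage. The lower bounds then hold in every larger class. The first row uses an idiosyncratic precision matrix that is bounded in $\ell_1$ norm but not sparse.

The second row has a short explanation. In time $h$, the loading space can traverse a loop of diameter $\sqrt h$, which rotates the factors by an angle of order $h$. The loop has squared signal-to-noise ratio $p\sqrt n\,h^2$. If its direction in $\mathbb R^p$ is unknown, it is undetectable until this ratio reaches $\sqrt p$, that is, until $h\asymp(np)^{-1/4}$. The $1/h$ unknown angles then add up to $\sqrt h$. This last step is the mechanism that Clark and Cameron (1980) found for the Lévy area of a discretely observed Brownian motion. Here the path is latent, and its effective mesh is set jointly by the noise and the dimension.

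Section 2 describes the model. Section 3 gives the estimator and the bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 The model setup

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_1$ for the largest absolute column sum. For a square matrix $A$, let $\operatorname{sym}A=(A+A^\top)/2$, $\operatorname{skew}A=(A-A^\top)/2$ and $\operatorname{pol}A=A(A^\top A)^{-1/2}$. The symbol $\circ$ denotes Stratonovich integration. Positive constants $c,C$ depend only on $r$ and on the bound $K$ in Assumption 1.

We use the continuous part of the model of Shin and Kim (2024). For $t\in[0,1]$,
$$
\begin{aligned}
&dY=\beta^\top dX+dZ,\qquad dX=\mu\,dt+B\,df+du,\\
&df=\Sigma_f^{1/2}dW_f,\qquad du=\Sigma_u^{1/2}dW_u,\qquad dZ=\nu\,dW_z .
\end{aligned}\tag{2.1}
$$
Here $X$ is $p$-dimensional, $f$ is $r$-dimensional with $r\ge2$ fixed and known, and the $W$'s are standard Brownian motions. At the times $j/n$, $j=0,\dots,n$, we observe $X^o=X+\epsilon^X$ and $Y^o=Y+\epsilon^Y$. The noises are i.i.d. over time, with laws $N(0,V^X)$ and $N(0,V^Y)$.

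The factor part of $dY$ is $\gamma^\top df$, where $\gamma=B^\top\beta$. Our target is
$$I\gamma(t)=\int_0^t\gamma(v)\,dv,\qquad I\gamma=I\gamma(1).$$
For any smooth path $R(t)$ of orthogonal matrices, replacing $(B,df)$ by $(BR,R^\top df)$ leaves the data unchanged. A normalization is therefore needed even to define $\|I\gamma\|$. With $U=B/\sqrt p$, we require
$$U^\top U=I_r\qquad\text{and}\qquad U^\top\circ dU=0.\tag{2.2}$$

**Remark 1.** Condition (2.2) is stochastic parallel transport, which goes back to Itô (1963). It places no restriction on the path of the loading space. Indeed, if $U$ is any Itô process with orthonormal columns and $dR=-(U^\top\circ dU)\circ R$ with $R(0)=I_r$, then $UR$ satisfies (2.2). The resulting basis is unique up to one constant orthogonal matrix, and it is constant whenever the loading space is constant. One could instead diagonalize $\Sigma_f(t)$ at each time. That defines a different parameter, which moves with the factor correlations even when $B$ and $\beta$ are constant, and we do not study it.

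## 3 Minimax estimation of the integrated factor coefficient

### 3.1 Estimation procedure

Put $\psi=n^{-1/4}+(np)^{-1/8}+p^{-1/2}$. The procedure uses windows of length of order $\psi^2$. When $p\asymp n$, such a window holds a bounded number of smoothed returns, so the local loading estimates are inconsistent. We rely only on their inner products across windows.

#### Step 1: Smoothing and blocking

We pre-average as in Jacod et al. (2009). Let $k_1=\lceil\sqrt n\rceil$ and $g(x)=x\wedge(1-x)$. Cell $l$ is the interval $(lk_1/n,(l+1)k_1/n]$. Let $g_l$ vanish outside this cell and be proportional to $g(j/k_1)$ on its $(j+1)$th sampling interval, with $\int g_l^2=1$. Writing $\Delta_j^n$ for the increment over $((j-1)/n,j/n]$, define
$$x_l=p^{-1/2}\sum_j g_l(j/n)\,\Delta_j^nX^o,\qquad y_l=\sum_j g_l(j/n)\,\Delta_j^nY^o .$$
For a large constant $k_0$, set
$$k=k_0\vee\big\lceil\sqrt n\,\{(np)^{-1/4}+p^{-1}\}\big\rceil,\qquad h=2kk_1/n,\qquad t_i=ih .$$
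Then
$$h\asymp\psi^2,\qquad p^{-1}\le h,\qquad k^{-1}p^{-1/2}\le h.\tag{3.1}$$
Let $n_h=\lfloor1/h\rfloor-2$. For $0\le i\le n_h+1$, let $\mathcal C_i$ be the set of the $k$ even-numbered cells in $(t_i,t_{i+1}]$.

#### Step 2: Pilot PCA and local moments

Take the $\lceil h^{-1/2}\rceil$ odd-numbered cells nearest to $t_i$. Let the columns of $G_i$ be $r$ leading orthonormal eigenvectors of $\sum x_lx_l^\top$ over those cells. Define
$$A_i=\frac1k\sum_{l\in\mathcal C_i}x_lx_l^\top G_i,\qquad \alpha_i=\frac1k\sum_{l\in\mathcal C_i}G_i^\top x_l\,y_l .$$

#### Step 3: Normalization by neighboring blocks

Noise inflates $A_i^\top A_i$. We avoid it with the three-indicator identity of classical factor analysis (Anderson and Rubin, 1956). For $i<n_h$, let
$$\Gamma_i=\operatorname{sym}\big\{A_i^\top A_{i+1}(A_{i+2}^\top A_{i+1})^{-1}A_{i+2}^\top A_i\big\},\qquad \widehat U_i=A_i\Gamma_i^{-1/2}.$$

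#### Step 4: Alignment

Set $R_0=I_r$ and $R_{i+1}=\operatorname{pol}(\widehat U_{i+1}^\top\widehat U_i)\,R_i$. Such products of polar factors are a standard discretization of parallel transport (see Sjöqvist et al., 2006).

#### Step 5: Integration

The estimator is
$$\widehat{I\gamma}(t)=h\sum_{i<n_h,\ t_i<t}R_i^\top\Gamma_i^{-1/2}\alpha_i .$$
It is set to zero if a required inverse or square root does not exist.

### 3.2 Theoretical results

Let $\mathcal P$ be the class of models (2.1)–(2.2) that satisfy the following assumption. The constant $K$ is fixed and large enough in terms of $r$, and $2\le s_p\le p/r$.

**Assumption 1.**

(a) The processes $\mu,\nu,\beta,B,\Sigma_f,\Sigma_u$ are predictable for a filtration $(\mathcal G_t)$. The $\sigma$-field $\mathcal G_1$, the three Brownian motions and the two noise sequences are mutually independent.

(b) The entries of $\mu$ and $\nu$ are bounded by $K$. Each entry of $\beta,B,\Sigma_f,\Sigma_u$ is a continuous $(\mathcal G_t)$-Itô process whose value, drift and volatility are bounded by $K$.

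(c) The eigenvalues of $\Sigma_f$, and the gaps between them, are at least $1/K$. Also, $\|\Sigma_u\|_1$, $\|\Sigma_u^{-1}\|_1$, $\|V^X\|_1$ and $V^Y$ are at most $K$.

(d) For a fixed $\delta\in[0,1)$, $\sum_j|\beta_j(t)|^\delta\le s_p$, with $0^0=0$. The drifts and the volatilities of the $\beta_j$ satisfy the same bound.

The lower bounds concern the scalar $\|I\gamma\|$, which is unaffected by a constant rotation. They therefore apply however the initial basis is chosen.

**Theorem 1.** *Let $p\le n$, with $p$ sufficiently large. There is a model in $\mathcal P$, with $\Sigma_u=V^X=I_p$ and with nonrandom $\beta(\cdot)$ and $B(0)$, in which every estimator $\widehat T$ satisfies*
$$\Pr\Big\{\big|\widehat T-\|I\gamma\|\big|\ge c\,s_p(np)^{-1/8}\Big\}\ge0.8 .$$

**Theorem 2.** *Let $p$ be sufficiently large. There are two models in $\mathcal P$, with the same law of $(X,Y)$, such that every estimator $\widehat T$ satisfies*
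$$\Pr\Big\{\big|\widehat T-\|I\gamma\|\big|\ge c\,s_p\,p^{-1/2}\Big\}\ge0.45$$
*in at least one of them. This remains true if $(X,Y)$ is observed continuously and without noise.*

**Remark 2.** The two loading spaces in Theorem 2 are within $O(p^{-1})$ of each other at all times. Nevertheless, their normalized bases separate by order $p^{-1/2}$, through an Itô correction. Thus integration cannot square the term $p^{-1/2}$ for the factor block.

**Theorem 3.** *If $k_0$ is large enough in terms of $r$ and $K$, then for every model in $\mathcal P$ there is a random orthogonal matrix $Q$ such that, for all $t\in[0,1]$ and $x>0$,*
$$\Pr\Big\{\big\|\widehat{I\gamma}(t)-Q^\top I\gamma(t)\big\|>x\,s_p\psi\Big\}\le C/x+C\psi^2 .$$
*The matrix $Q$ depends neither on $t$ nor on the dependent process.*

**Corollary 1.** *As $n,p\to\infty$, the minimax rate in probability over $\mathcal P$ for estimating $I\gamma$ up to an orthogonal matrix is*

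- *$n^{-1/4}+(np)^{-1/8}+p^{-1/2}$ if $s_p$ is bounded;*
- *$s_p\{(np)^{-1/8}+p^{-1/2}\}$ if $p\le n$, for any $2\le s_p\le p/r$.*

Shin and Kim (2024) impose an almost sure Hölder condition on $\Sigma_f$ and $\Sigma_u$, which they motivate by the Itô condition in Assumption 1(b). This difference does not affect the lower bounds.

**Proposition 1.** *Let $n,p,s_p$ satisfy the growth conditions in Assumption 1(h) of Shin and Kim (2024). For noisy discrete observations, the probability bounds of Theorem 1 (with $p\le n$) and Theorem 2 hold, up to $o(1)$, for models that satisfy (2.2) and their Assumption 1(a)–(h). The model for Theorem 1 also satisfies their sparse precision condition (i).*

## 4 Conclusion

With at least two factors and diffusing loadings, integration helps the factor coefficient less than it helps the covariate coefficient. Under exact and bounded sparsity, Shin and Kim (2024) reach $n^{-1/4}$ for the latter, up to logarithms, once $p\gtrsim n^{1/4}$. Under (2.2) and Assumption 1, with bounded sparsity, that rate is attainable for the former if and only if $p\gtrsim n$.

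Our bounds do not address the optimality of their rate for $\int\beta$. We also leave open whether Theorem 3 extends to jumps and leverage, and whether a sparse idiosyncratic precision matrix removes the term $p^{-1/2}$. By Theorem 1, such sparsity cannot remove $(np)^{-1/8}$.

## Appendix A: Proofs

### A.1 Common setup for the lower bounds

Take disjoint sets of coordinates $\mathcal I_0,\dots,\mathcal I_r$, each of size $p_0=\lfloor p/(r+1)\rfloor$. Let $\iota_a$ be the unit vector proportional to the indicator of $\mathcal I_a$. In all examples, $X$ and $Y$ start at zero, $\mu=0$, $V^X=I_p$ and $V^Y=\nu=1$.

For $a\ge3$, factor $a$ is an independent Brownian motion with variance $a$ and loading $\sqrt p\,\iota_a$. These factors affect no other coordinates and contribute zero to $\gamma$, so we omit them from the notation. Put $\Lambda=\operatorname{diag}(1,2)$. Let $\kappa>0$ be a small constant depending on $r$. Constants written as $C$ or $O(\cdot)$ do not depend on $\kappa$.

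Let $\beta(t)$ equal $1-t$ on $\lfloor s_p/2\rfloor$ coordinates of $\mathcal I_1$, equal $t$ on $\lfloor s_p/2\rfloor$ coordinates of $\mathcal I_2$, and vanish elsewhere. Then Assumption 1(d) holds, and
$$\sqrt p\,(\iota_1,\iota_2)^\top\beta(t)=\bar s\,b(t),\qquad b(t)=(1-t,\ t)^\top,\qquad \bar s\asymp s_p .$$

Let $J(x_1,x_2)^\top=(-x_2,x_1)^\top$. If $\Phi=(\varphi_1,\varphi_2)$ is an Itô process with orthonormal columns, then $\Phi^\top\circ d\Phi=J\,d\Theta$, where $\Theta=\int\varphi_2^\top\circ d\varphi_1$. Hence (2.2) holds for
$$B=\sqrt p\,\Phi\,e^{-\Theta J},\qquad\text{and then}\qquad\gamma=\sqrt p\,e^{\Theta J}\Phi^\top\beta .\tag{A.1}$$

We also use a spectral calculation of the kind in Gloter and Jacod (2001). Consider $m$ consecutive increments of a standard Brownian motion observed with unit noise, with the two endpoint noises removed. Their covariance $\mathcal K_m$ is $n^{-1}I_m$ plus the Laplacian of a path on $m$ vertices. The Laplacian has eigenvalues $4\sin^2(\pi j/2m)\ge4j^2/m^2$ for $0\le j<m$. Therefore
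$$n^{-1}\operatorname{tr}\mathcal K_m^{-1}\le1+\sum_{j\ge1}(1+4nj^2/m^2)^{-1}\le1+m/\sqrt n.\tag{A.2}$$

### A.2 Proof of Theorem 1

In this proof, $m=\lceil n(np)^{-1/4}\rceil$, $h=m/n$ and $\ell=\sqrt{\kappa h}$. Since $p\le n$, we have $h\asymp(np)^{-1/4}$ and $h\ge n^{-1/2}$. A *step* is an interval $[ih,(i+1)h]\subset[1/3,2/3]$. There are between $1/(4h)$ and $1/(3h)$ steps.

**Martingale loops.** Let $W$ be a new scalar Brownian motion, and give each step an independent uniform sign $\sigma_i$. Set $z_0=z_3=0\in\mathbb R^2$. Set $z_1=(\ell,0)^\top$ and $z_2=(0,\ell)^\top$ if $\sigma_i=1$, and exchange these two points if $\sigma_i=-1$.

The process $a_i$ is zero until time $ih$ and then runs through up to three legs. If leg $j$ starts at time $\tau$, then during that leg
$$a_i(t)=z_{j-1}+(z_j-z_{j-1})\,\frac{W(t)-W(\tau)}{\sqrt h}.$$
The leg is completed when the fraction reaches $1$. We freeze $a_i$ permanently when the fraction reaches $-1$, when the step ends, or when leg 3 is completed.

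Thus $a_i$ is a continuous martingale with $\|a_i\|\le3\ell$ and volatility at most $\sqrt{2\kappa}$. Call the step *closed* if leg 3 is completed, in which case $a_i$ has returned to zero. This event depends only on the increments of $W$ in the step. By Brownian scaling, its probability is an absolute constant $c_0>0$.

**Hidden directions.** We recursively choose unit vectors $v_i$ supported on $\mathcal I_0$ and set $\mathcal A(t)=\sum_iv_ia_i(t)^\top$. Each $v_i$ will be orthogonal to the columns of $\mathcal A(ih)$. This gives
$$\mathcal A^\top\mathcal A=\sum_ia_ia_i^\top,\qquad\|\mathcal A\|^2\le3\kappa\le1.$$
Consequently, at least $p_0/2$ rows of $\mathcal A(ih)$ in $\mathcal I_0$ have squared norm at most $2/p_0$. Select $p_1=\lfloor p_0/6\rfloor$ disjoint triples of such rows. On triple $j$, choose a unit vector $w_{ij}$ orthogonal to both columns of $\mathcal A(ih)$. All choices follow a fixed measurable rule. With new independent uniform signs $\varsigma_{ij}$, put
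$$v_i=p_1^{-1/2}\sum_{j=1}^{p_1}\varsigma_{ij}w_{ij}.$$
Only the selected rows move during the step. Hence every row of $\mathcal A$ always has norm at most $\sqrt{2/p_0}+3\ell/\sqrt{p_1}$. The entries of $\sqrt p\,\mathcal A$ are therefore bounded martingales with bounded volatility.

**The model.** Let $(\mathcal G_t)$ be generated by $W$ and all the signs. Put
$$L=(\iota_1,\iota_2)+\mathcal A,\qquad S=L^\top L=I_2+\sum_ia_ia_i^\top,\qquad\Phi=LS^{-1/2},$$
and define $B$ by (A.1). Take $\Sigma_u=I_p$ and $df=e^{\Theta J}S^{1/2}d\tilde f$, where $\tilde f$ is an independent Brownian motion with covariance $\Lambda$. Given $\mathcal G_1$, the process $W_f=\int\Sigma_f^{-1/2}df$ is a standard Brownian motion, so Assumption 1(a) holds. Moreover,
$$dX=\sqrt p\,L\,d\tilde f+du,\qquad\gamma=\bar s\,e^{\Theta J}S^{-1/2}b .\tag{A.3}$$

Within step $i$, write $a=a_i$ and $S=S_0+aa^\top$. Since $L^\top v_i=a$,
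$$J\,d\Theta=S^{-1/2}a\circ da^\top S^{-1/2}+S^{1/2}\circ d(S^{-1/2}).$$
So $\Theta$ is the integral along $a$ of a smooth one-form $\lambda$ on the plane. This form depends only on $S_0$, vanishes at the origin, and has uniformly bounded derivatives on $\|a\|\le1$.

Each leg stays on a line, so the Stratonovich integral over it is an ordinary line integral. Thus $\Theta$ moves by $O(\ell^2)$ within a step. It follows that $\Theta=O(\kappa)$ and
$$\gamma(t)=\bar s\{b(t)+O(\kappa)\}\quad\text{for all }t.\tag{A.4}$$
Both $S$ and $\Theta$ have bounded Itô coefficients, and $\Sigma_f=\Lambda+O(\kappa)$. By Itô's formula, the model belongs to $\mathcal P$.

At $a=0$ we have $d\Phi=v_i\,da^\top S_0^{-1/2}$. Hence the exterior derivative $d\lambda=d\varphi_2^\top\wedge d\varphi_1$ equals $-\det(S_0)^{-1/2}$ times the area form there. By Green's theorem, a closed step changes $\Theta$ by
$$-\sigma_i\vartheta_i,\qquad\vartheta_i=\tfrac12\det(S_0)^{-1/2}\ell^2\{1+O(\ell)\}\in[\ell^2/4,\ \ell^2].$$
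The number $\vartheta_i$ does not depend on the sign of any closed step.

**Effect of one sign.** By (A.3), $T=\|I\gamma\|$ is a function of $W$ and $(\sigma_i)$ alone. Change the sign of one closed step, ending at time $t$, from $-1$ to $1$. Then $\gamma$ is unchanged before the step, changes by $O(\bar s\ell^2)$ during it, and is multiplied by $e^{-2\vartheta_iJ}$ after it. So $I\gamma$ changes by
$$-2\vartheta_iJ\int_t^1\gamma+O(\bar s\ell^2h).$$
A direct calculation gives
$$-\Big(\int_0^1b\Big)^{\!\top}J\int_t^1b=\frac{t(1-t)}2\ge\frac19 .$$
By (A.4) and convexity of the norm, $T$ increases by at least $c\,s_ph$, whatever the other signs are.

**Information about the signs.** Give the estimator $W$, $\tilde f$, all signs of the steps that are not closed, and the noises at the endpoints of all steps. This information determines every $\mathcal A(ih)$ and $w_{ij}$. We condition on it.

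In a closed step, take the observed increments of the coordinates in $\mathcal I_0$. Remove the endpoint noises and the known term $\sqrt p\,\mathcal A(ih)\Delta_j^n\tilde f$. What remains is the $p_0\times m$ matrix
$$\mathcal D_i=\sqrt p\,v_i\,\xi_{\sigma_i}^\top+\{\text{independent }N(0,\mathcal K_m)\text{ rows}\}.$$
Here $\xi_\pm\in\mathbb R^m$ are known. Their entries are the integrals $\int a_i^\top d\tilde f$ over the sampling intervals, under the two signs. The pairs $(\sigma_i,\mathcal D_i)$ are independent across closed steps. They are also independent of all other observed increments, because $\beta$ vanishes on $\mathcal I_0$.

Let $P_\pm$ be the law of $\mathcal D_i$ given $\sigma_i=\pm1$, and let $P_0$ be the law of its noise term. We use the mixture calculation of Ingster and Suslina (2003). The projections of $\mathcal D_i$ on the $w_{ij}$ are independent symmetric mixtures of two Gaussians, so
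$$1+\chi^2(P_\pm,P_0)=\cosh(\rho_\pm)^{p_1}\le e^{p_1\rho_\pm^2/2},\qquad\rho_\pm=\frac p{p_1}\,\xi_\pm^\top\mathcal K_m^{-1}\xi_\pm .$$
Given only $W$, the entries of each of $\xi_+$ and $\xi_-$ are independent and centered, with variance at most $18\ell^2/n$. By (A.2),
$$\mathrm E(\rho_\pm\mid W)\le C\ell^2(1+\sqrt n\,h)\le C\kappa p^{-1/2}.$$

Call a closed step *hidden* if $p_1\rho_\pm^2\le1/4$ for both signs. For small $\kappa$, Markov's inequality shows that each step is hidden with probability at least $c_0/2$. These events are independent, since each depends only on the increments of $(W,\tilde f)$ in its own step.

In a hidden step, $\chi^2(P_\pm,P_0)\le1/4$, so $P_+$ and $P_-$ are within $1/2$ in total variation. We can therefore write $P_\pm=\frac12P'+\frac12P'_\pm$ for some probability laws $P'$ and $P'_\pm$. Generate $\mathcal D_i$ by choosing the component with a fair coin independent of $\sigma_i$, and call the step *erased* if $P'$ is chosen. By Chebyshev's inequality, the number $N$ of erased steps is at least $c_0/(32h)$ with probability at least $0.9$.

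**Anti-concentration.** Condition further on the data, the coins and all $\sigma_i$ outside the erased steps. Then $\widehat T$ is fixed, while the remaining $N$ signs are independent and uniform. We finish with the argument of Erdős (1945).

Each sign raises $T$ by at least $c\,s_ph$. Hence the set of sign vectors with $|T-\widehat T|<x$ contains no chain longer than $1+2x/(c\,s_ph)$, and it is a union of at most that many antichains. By Sperner's theorem, an antichain has probability at most $\binom N{\lfloor N/2\rfloor}2^{-N}\le N^{-1/2}$. Take $x=c's_p\sqrt h$ with $c'$ small. On $\{N\ge c_0/(32h)\}$, the set then has probability at most $0.1$. Since $\sqrt h\ge(np)^{-1/8}$, the theorem follows. ∎

### A.3 Proof of Theorem 2

Let $W$ be a new scalar Brownian motion, and put
$$\eta=\kappa/p,\qquad\omega=W/\sqrt\eta,\qquad a(t)=\kappa\int_0^t\cos\omega\,dW,\qquad z=\eta\sin\omega .$$
Then $dz=\sqrt\eta\cos\omega\,dW-\frac12\sin\omega\,dt$, so $a$ and $z$ have bounded Itô coefficients. Define
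$$\varphi_1=\iota_1\cos a+\iota_0\sin a,\qquad v=-\iota_1\sin a+\iota_0\cos a,\qquad\varphi_2=\sqrt{1-z^2}\,\iota_2+zv .$$

Model 0 uses $\Phi=(\varphi_1,\iota_2)$ and $\Sigma_u=I_p$. Model 1 uses $\Phi=(\varphi_1,\varphi_2)$ and
$$\Sigma_u=I_p+2p\,(\iota_2\iota_2^\top-\varphi_2\varphi_2^\top).$$
In each model, define $B$ by (A.1) and take $\Sigma_f=e^{\Theta J}\Lambda e^{-\Theta J}$.

The entries of $\varphi_2-\iota_2$ are $O(\eta/\sqrt p)$. Hence $\|\Sigma_u-I_p\|_1\le C\kappa\le1/2$, and both models belong to $\mathcal P$. They have the same spot covariance
$$B\Sigma_fB^\top+\Sigma_u=p\,\varphi_1\varphi_1^\top+2p\,\iota_2\iota_2^\top+I_p .$$
Given $W$, the process $X$ is centered Gaussian. So $(W,X,Y)$ has the same law in both models.

We have $\circ\,d\varphi_1=v\circ da$. Thus $\Theta=0$ in Model 0, whereas in Model 1
$$\Theta(t)=\int_0^tz\circ da=\int_0^tz\,da+\frac{\kappa\sqrt\eta}2\int_0^t\cos^2\omega .$$
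The first integral is $O_P(\eta)$ uniformly in $t$. Itô's formula for $\eta\cos2\omega$ gives $\sup_t|\int_0^t\cos2\omega|=O_P(\sqrt\eta)$. Therefore $\Theta(t)=\kappa\sqrt\eta\,t/4+O_P(\eta)$ uniformly in $t$.

The factor coefficients are $\gamma^{(0)}=\bar s\,((1-t)\cos a,\ t)^\top$ and $\gamma^{(1)}=e^{\Theta J}\gamma^{(0)}+O(\bar s\eta)$. Consequently,
$$I\gamma^{(1)}-I\gamma^{(0)}=\frac{\kappa\sqrt\eta}4\,J\int_0^1t\,\gamma^{(0)}(t)\,dt+O_P(\bar s\eta).$$
By Doob's inequality, $\sup|a|\le5\kappa$ with probability at least $0.96$. On this event, $\gamma^{(0)}=\bar s\{b+O(\kappa)\}$. Also,
$$\Big(\int_0^1b\Big)^{\!\top}J\int_0^1t\,b(t)\,dt=-\frac1{12}.$$
For large $p$, the two values of $\|I\gamma\|$, viewed as functions of $W$, therefore differ by at least $2c\,s_pp^{-1/2}$ with probability at least $0.9$. On that event, $\widehat T$ misses at least one of them by $c\,s_pp^{-1/2}$. The two error probabilities thus sum to at least $0.9$. ∎

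### A.4 Proof of Theorem 3

We may assume that $h$ is small, since otherwise the bound is trivial.

Write $\xi=O_*(a)$ if, for every $q\ge1$, there are $C_q$ and $k_q$ such that $(\mathrm E\|\xi\|^q)^{1/q}\le C_qa$ whenever $k\ge k_q$, uniformly over indices and over $\mathcal P$. Such bounds can be multiplied, averaged and passed through conditional expectations. The proof needs only finitely many moments, so one constant $k_0$ suffices.

Call an event *negligible* if its indicator is $O_*(h)$. If $\xi=O_*(h^c)$ with $c>0$, then $\{\|\xi\|>c'\}$ is negligible for each fixed $c'>0$. A union of $O(1/h)$ negligible events is negligible.

**Decomposition of the smoothed returns.** Put $U_i=U(t_i)$ and $P_i^\perp=I_p-U_iU_i^\top$. The drift and volatility of $U$ have bounded Frobenius norms. Hence the increments of $U$ and $\Sigma_f^{1/2}$ over a time $\tau$ are $O_*(\sqrt\tau)$.

By (2.2), $U^\top dU=-\frac12dU^\top dU$, which is a bounded symmetric matrix times $dt$. For $0\le t-t_i\le2h$, it follows that
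$$U_i^\top\{U(t)-U_i\}=\int_{t_i}^tU^\top dU-\int_{t_i}^t(U-U_i)^\top dU=O_*(h),\tag{A.5}$$
$$\mathrm E\{\operatorname{skew}(U_{i+1}^\top U_i)\mid\mathcal G_{t_i}\}=O_*(h^{3/2}).\tag{A.6}$$

Relative to block $i$, write $x_l=U_iF_l+d_l+e_l$, where $F_l=\Sigma_f(t_i)^{1/2}\int g_l\,dW_f$ and
$$d_l=\int g_l\big\{U\Sigma_f^{1/2}-U_i\Sigma_f(t_i)^{1/2}\big\}dW_f+p^{-1/2}\int g_l\,\mu\,dt .$$
The term $e_l$ collects the idiosyncratic process and the noise. Because $g(0)=g(1)=0$, different cells involve different noise variables. Summation by parts shows that the squared weights of these variables sum to $O(n/k_1^2)=O(1)$.

Thus, given $\mathcal G_1$, the $e_l$ are independent centered Gaussian vectors with covariance at most $Cp^{-1}I_p$, and they are independent of $W_f$. The $F_l$ are i.i.d. $N(0,\Sigma_f(t_i))$. For $l\in\mathcal C_i$, we have $d_l=O_*(\sqrt h)$.

**The pilot.** Let $k'=\lceil h^{-1/2}\rceil$, and let $\mathcal X$ have columns $x_l/\sqrt{k'}$ over the pilot cells. Decompose it as above, $\mathcal X=U_i\mathcal F+\mathcal D+\mathcal E$.

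The pilot cells lie within $C\sqrt h$ of $t_i$, so $\mathcal D=O_*(h^{1/4})$. Also, $\mathcal F\mathcal F^\top=\Sigma_f(t_i)+O_*(h^{1/4})$. The diagonal entries of $\mathcal E^\top\mathcal E$ are $O_*(1/k')$ and its other entries are $O_*(p^{-1/2}/k')$. Hence $\|\mathcal E\|_2^2\le\|\mathcal E^\top\mathcal E\|=O_*(h^{1/4})$.

The singular value decomposition gives $\|P_i^\perp G_i\|_2\le\|\mathcal D+\mathcal E\|_2/\sigma_r(\mathcal X)$, where $\sigma_r$ is the $r$th singular value. Moreover, $\sigma_r(\mathcal X)\ge\sigma_r(\mathcal F)-\|\mathcal D+\mathcal E\|_2$. So $\Pi_i=U_i^\top G_i$ satisfies $\sigma_r(\Pi_i)\ge1/2$ outside a negligible event.

**One block.** Let $\mathcal H$ be generated by $\mathcal G_1$ and the $x_l$ with $l$ odd. Every $G_i$ is $\mathcal H$-measurable, and the even cells remain independent given $\mathcal H$. From now on, sums over $l$ run over $\mathcal C_i$.

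Put $S_i=k^{-1}\sum F_lF_l^\top$ and $H_i=U_i^\top A_i$. Each diagonal entry of the inverse of a normalized standard Wishart matrix has the law of $k/\chi^2_{k-r+1}$, so $S_i^{-1}=O_*(1)$. Since $p^{-1}\le h$,
$$U_i^\top x_l=F_l+O_*(\sqrt h),\qquad G_i^\top x_l=\Pi_i^\top F_l+O_*(\sqrt h),\qquad H_i=S_i\Pi_i+O_*(\sqrt h).$$
Let $E_i$ be the event that $\sigma_r(\Pi_i)\ge1/2$ and $\|S_i^{-1}\|_2\|H_i-S_i\Pi_i\|_2\le1/4$. Its complement is negligible, and $\|H_i^{-1}\|_2\le4\|S_i^{-1}\|_2$ on $E_i$. Therefore
$$w_l:=1_{E_i}(H_i^{-1})^\top G_i^\top x_l=S_i^{-1}F_l+O_*(\sqrt h).\tag{A.7}$$
Define
$$\Xi_i=\frac1k\sum P_i^\perp(d_l+e_l)w_l^\top,\qquad\widetilde U_i=U_i+\Xi_i .$$
Then $U_i^\top\Xi_i=0$, and $A_i=\widetilde U_iH_i$ on $E_i$. The $\Xi_i$ are independent given $\mathcal H$.

To separate $e_l$ from the weights, put $e_l'=\mathrm E(e_l\mid\mathcal H,U_i^\top e_l,G_i^\top e_l)$ and $e_l''=e_l-e_l'$. Given $\mathcal H$, both are centered Gaussian with covariance at most $Cp^{-1}I_p$. The covariance of $e_l'$ has rank at most $2r$, so $e_l'=O_*(p^{-1/2})$. The $e_l''$ are conditionally independent of all the $w_l$, $d_l$ and $e_l'$. Hence $\Xi_i=D_i+N_i$, where
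$$D_i=\frac1k\sum P_i^\perp(d_l+e_l')w_l^\top=O_*(\sqrt h),\qquad N_i=\frac1k\sum P_i^\perp e_l''w_l^\top=O_*(k^{-1/2}).$$
We have $\mathrm E(N_i\mid\mathcal H)=0$. If a $p\times r$ matrix $\Psi=O_*(a)$ is determined by $\mathcal H$ and the other blocks, conditional Gaussianity gives
$$\Psi^\top N_i=O_*\big(a\,(kp)^{-1/2}\big).\tag{A.8}$$

We next compute $\mathrm E(D_i\mid\mathcal H)$. At a cost of $O_*(h)$, replace $w_l$ by $S_i^{-1}F_l$. The $e_l'$ term then has mean zero by independence, and the $\mu$ term has mean zero by the symmetry $W_f\mapsto-W_f$. The rest of $P_i^\perp d_l$ equals
$$P_i^\perp\int g_l\,(U-U_i)\,\Sigma_f(t_i)^{1/2}dW_f+O_*(h).$$
Given $\mathcal H$ and all the $F_l$ of the block, this integral has mean $\{\int g_l^2(U-U_i)\,dt\}F_l$. By exchangeability, $\mathrm E(F_lF_l^\top S_i^{-1}\mid\mathcal H)=I_r$.

Let $M$ be the martingale part of $U$, and let $\pi_i=k^{-1}\sum g_l^2$, which is a probability density on the block. Using (A.5) to drop $P_i^\perp$, we obtain
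$$\mathrm E(\Xi_i\mid\mathcal H)=\bar M_i+O_*(h),\qquad\bar M_i=\int\pi_i(t)\{M(t)-M(t_i)\}\,dt.\tag{A.9}$$

**Neighboring blocks.** For $0<|i-j|\le2$, put $\Delta=U_j-U_i$. Since $U_i^\top\Xi_i=0$ and $U_j^\top\Xi_j=0$,
$$\widetilde U_j^\top\widetilde U_i=U_j^\top U_i+\Delta^\top\Xi_i+\Xi_j^\top(\Xi_i-\Delta)=I_r+O_*(h).\tag{A.10}$$
The last equality follows from (A.5), (A.8) and (3.1). In particular, $N_j^\top N_i=O_*(k^{-1}p^{-1/2})=O_*(h)$. This is the term that forces $h\gtrsim(np)^{-1/4}$.

Let $\Omega_i=\operatorname{skew}(\widetilde U_{i+1}^\top\widetilde U_i)$ and $\Delta M_i=M(t_{i+1})-M(t_i)$. Conditional independence, (A.9) and (A.10) give $\mathrm E(\Omega_i\mid\mathcal H)=\Omega_i^0+O_*(h^{3/2})$, where
$$\Omega_i^0=\operatorname{skew}\big\{U_{i+1}^\top U_i+\Delta M_i^\top\bar M_i+\bar M_{i+1}^\top(\bar M_i-\Delta M_i)\big\}.$$
Condition on $\mathcal G_{t_i}$. The first term is controlled by (A.6). The second has conditional mean
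$$\int\pi_i(t)\,\mathrm E\big[\{M(t)-M(t_i)\}^\top\{M(t)-M(t_i)\}\mid\mathcal G_{t_i}\big]dt,$$
which is symmetric. The third has mean zero already given $\mathcal G_{t_{i+1}}$. Thus $\mathrm E(\Omega_i^0\mid\mathcal G_{t_i})=O_*(h^{3/2})$, and
$$\Omega_i=\{\Omega_i-\mathrm E(\Omega_i\mid\mathcal H)\}+\{\Omega_i^0-\mathrm E(\Omega_i^0\mid\mathcal G_{t_i})\}+O_*(h^{3/2}).$$
In each of the two sequences in braces, the terms are $O_*(h)$ and are orthogonal in $L^2$ when their indices differ by at least two. Hence $T_j=\sum_{i<j}\Omega_i$ satisfies
$$\max_j\,(\mathrm E\|T_j\|^2)^{1/2}\le C\sqrt h.\tag{A.11}$$

**Alignment.** Let $E$ be the event that all $E_i$ occur and that all matrices in (A.10) are within a small fixed distance of $I_r$. Then $\Pr(E^c)\le Ch$. We work on $E$.

Substituting $A_i=\widetilde U_iH_i$ gives $\Gamma_i=H_i^\top\widetilde\Gamma_iH_i$, where
$$\widetilde\Gamma_i=\operatorname{sym}\big\{\widetilde U_i^\top\widetilde U_{i+1}(\widetilde U_{i+2}^\top\widetilde U_{i+1})^{-1}\widetilde U_{i+2}^\top\widetilde U_i\big\}=I_r+O_*(h).$$
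So $O_i=\widetilde\Gamma_i^{1/2}H_i\Gamma_i^{-1/2}$ is orthogonal, and $\widehat U_i=\widetilde U_i\widetilde\Gamma_i^{-1/2}O_i$. Put $Q_i=O_iR_i$.

Near the identity, $\operatorname{pol}(I+A)=I+\operatorname{skew}A+O(\|A\|^2)$. The normalization errors $\widetilde\Gamma_i^{-1/2}-I_r$ are symmetric, so they vanish to first order:
$$Q_{i+1}=\operatorname{pol}\big(\widetilde\Gamma_{i+1}^{-1/2}\widetilde U_{i+1}^\top\widetilde U_i\widetilde\Gamma_i^{-1/2}\big)Q_i=\{I_r+\Omega_i+O_*(h^2)\}Q_i .$$
Summation by parts yields
$$Q_j-Q_0=T_jQ_j-\sum_{i<j}T_{i+1}(Q_{i+1}-Q_i)+O_*(h).$$
Since $Q_{i+1}-Q_i=O_*(h)$, Hölder's inequality and (A.11) give
$$\max_j\big(\mathrm E\,1_E\|Q_j-Q_0\|^{3/2}\big)^{2/3}\le C\sqrt h.\tag{A.12}$$

**Integration.** By Assumption 1(b) and (d), the values, drifts and volatilities of the $\beta_j$ have absolute sums at most $Cs_p$. So $\gamma$ has value, drift and volatility $O(s_p)$, and
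$$y_l=F_l^\top\gamma(t_i)+\zeta_l+O_*(s_p\sqrt h).$$
Here $\zeta_l$ is the smoothed increment of $\int\beta^\top du+Z+\epsilon^Y$. Given $\mathcal G_1$ and $W_f$, the $\zeta_l$ are independent centered Gaussian variables with variance at most $Cs_p$.

Put $\xi_i=k^{-1}\sum S_i^{-1}F_l\zeta_l$. These vectors are $O_*(s_p)$ and are orthogonal in $L^2$. By (A.7), on $E$,
$$R_i^\top\Gamma_i^{-1/2}\alpha_i=Q_i^\top\widetilde\Gamma_i^{-1/2}\,\frac1k\sum w_ly_l=Q_i^\top\{\gamma(t_i)+\xi_i\}+O_*(s_p\sqrt h).$$
Multiply by $h$ and sum over $i<n_h$ with $t_i<t$. By (A.12) and Hölder's inequality, replacing $Q_i$ by $Q_0$ costs $Cs_p\sqrt h$ in $L^1$. The sum $h\sum\xi_i$ and the Riemann sum error for $\gamma$ obey the same bound. Therefore
$$\mathrm E\,1_E\big\|\widehat{I\gamma}(t)-Q_0^\top I\gamma(t)\big\|\le Cs_p\sqrt h .$$
Take $Q=Q_0$ on $E$ and $Q=I_r$ otherwise. Neither $E$ nor $Q_0$ involves $Y$. Markov's inequality and (3.1) complete the proof. ∎

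### A.5 Proof of Corollary 1

The loss is $\min_Q\|\widehat{I\gamma}-Q^\top I\gamma\|=\big|\|\widehat{I\gamma}\|-\|I\gamma\|\big|$. If $p\le n$, then $n^{-1/4}\le(np)^{-1/8}$, and Theorems 1–3 give the result.

If $p>n$, then $\psi\asymp n^{-1/4}$, and only the classical lower bound is missing. Take $B=\sqrt p\,(\iota_1,\iota_2)$, $\Sigma_f=\Lambda$ and $\Sigma_u=I_p$. Let $\beta$ equal a constant $\theta\in\{0,\kappa n^{-1/4}\}$ on one coordinate of $\mathcal I_1$ and vanish elsewhere. The two values of $\|I\gamma\|$ differ by at least $\kappa n^{-1/4}$.

Reveal $X$ and the two endpoint noises of $Y$. By (A.2) with $m=n$, the Kullback–Leibler divergence is at most $C\kappa^2n^{-1/2}(1+\sqrt n)\le C\kappa^2$. Pinsker's inequality and the two-point argument finish the proof. ∎

### A.6 Proof of Proposition 1

The examples satisfy every required condition except Assumption 1(g) of Shin and Kim (2024). That condition asks each entry $\Sigma$ of $\Sigma_f$ and $\Sigma_u$ to obey $|\Sigma(t)-\Sigma(t')|\le C\sqrt{|t-t'|\log p}$ almost surely. Their condition (h) gives $\log n\le C\log p$, and constants in this proof may depend on that bound.

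Let $\tau=(np)^{-8}$. The exponential martingale inequality and a union bound show that, with probability $1-o(1)$, all entries satisfy
$$|\Sigma(t)-\Sigma(t')|\le C\sqrt{(|t-t'|\vee\tau)\log p}\qquad\text{for all }t,t'.$$
Extend $\Sigma$ as a constant to negative times, and replace it by $\Sigma^\tau(t)=\tau^{-1}\int_{t-\tau}^t\Sigma$. On the event above, $\Sigma^\tau$ satisfies the Hölder bound, and $|\Sigma^\tau-\Sigma|\le C\sqrt{\tau\log p}$.

Freeze the smoothed matrices at the first time either bound, with its constant doubled, would fail. Condition (g) now holds almost surely. The eigenvalues of $\Sigma_f$ remain separated and bounded below, $\|\Sigma_u-I_p\|_1\le1/2$ still holds, and $B$, $\beta$ and $I\gamma$ are unchanged. In Theorem 1, $\Sigma_u$ remains $I_p$, so condition (i) holds.

Given $\mathcal G_1$, the observations are centered Gaussian, with covariance at least the identity because of the noise. When no freezing occurs, the modification changes this covariance by at most $Cnp^3\sqrt{\tau\log p}=o(1)$ in Frobenius norm. The joint law of the observations and $I\gamma$ therefore changes by $o(1)$ in total variation. ∎
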